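# Optimal nonparametric tests of the causal null without overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

The available doubly-robust tests of a flat causal dose-response curve require a propensity score that is bounded away from zero. For non-discrete exposures, this excludes even the Gaussian linear exposure model. We propose a test that needs no overlap or positivity condition. It has finite-sample level for discrete, continuous and mixed exposures whenever the product of the two nuisance errors is at most a tolerance $b$. For continuous exposures and covariates, we also characterize which alternatives can be detected under each exposure mechanism. At the usual tolerance $b=n^{-1/2}$, our test detects every curve with boundedly many monotone pieces at a constant multiple of the smallest effect size that any valid test could detect, even a test tailored to that curve. Smaller tolerances cost a factor $1+\log\{1/(nb^2)\}$, which we show is unavoidable. For Gaussian exposure and covariates with squared multiple correlation $R^2$, the optimal detection rate at the usual tolerance is $n^{-(1-R^2)/2+o(1)}$. A version of the test keeps the exact asymptotic size and local power of Westling's test when overlap does hold.

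## 1 Introduction

### 1.1 Motivation and literature review

Whether an exposure has any effect on the mean of an outcome is often the first question asked of an observational study. Westling (2022) gave a nonparametric test of this hypothesis for an arbitrary real-valued exposure. His main theorem shows that the test has asymptotic size $\alpha$ when the errors in estimating the outcome regression and a standardized propensity $g_0$ have product $o_P(n^{-1/2})$. The test is also doubly-robust consistent and has power against $n^{-1/2}$ local alternatives.

All three results assume that $g_0$ is bounded away from zero and infinity. The kernel test of Doss et al. (2024), which builds on Kennedy et al. (2017) and was extended to proximal identification by Ham et al. (2026), similarly assumes a lower bound on the conditional density of the exposure. These conditions fail whenever the exposure and covariates are jointly Gaussian and correlated.

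Weak overlap is better understood for binary exposures. Khan and Tamer (2010) showed that it can preclude root-$n$ estimation. Armstrong and Kolesár (2021) and Mou et al. (2023) obtained design-specific optimality for a scalar effect under smoothness. Dorn (2025) gave conditions for the validity of thresholded doubly-robust $t$-statistics. Closest to our construction, Susmann et al. (2025) combined trimming with the worst-case bounds of Manski (1990), simultaneously over a grid of thresholds.

For continuous exposures, Branson et al. (2023) estimate a trimmed curve, Zhang et al. (2024) extrapolate under structural assumptions, and the preprint arXiv:2612.43861 estimates sharp bounds on the curve. To our knowledge, none of these works determines which departures from flatness are detectable. That question goes beyond inference on a scalar contrast, because the most informative contrast depends on both the unknown curve and the overlap at each exposure level.

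### 1.2 Contribution and organization of the article

In this article, we (1) construct a test with finite-sample type I error control and no overlap condition; (2) bound its type II error under every exposure mechanism; (3) show that the bound is optimal, in that (i) it matches a lower bound for each individual alternative up to a factor $kL_n$, where $k$ counts monotone pieces and $L_n=1$ at the usual tolerance, and (ii) the factor $kL_n$ is necessary; and (4) deduce a version of Westling's validity theorem with the bounds on $g_0$ removed.

We borrow several tools. Multiscale testing is due to Dümbgen and Spokoiny (2001), code-length penalties to Barron and Cover (1991), and our truncation device to Catoni (2012). Our distance to the null is in the spirit of Donoho and Liu (1991), and Cai et al. (2013) used function-by-function benchmarks under shape constraints. Correlated random perturbations of two nuisance functions were used for lower bounds by Robins et al. (2009), Balakrishnan et al. (2023), and Jin and Syrgkanis (2024).

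Section 2 defines the test, Section 3 states its properties, Section 4 treats the Gaussian case, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Proposed methodology

### 2.1 Notation and null hypothesis of interest

We observe $n\ge4$ independent copies of $(Y,A,W)\sim P_0$, with outcome $Y\in\mathbb R$, exposure $A\in\mathbb R$ and covariates $W\in\mathbb R^p$. Let $F_0$ and $Q_0$ be the laws of $A$ and $W$, and let $\nu_0=F_0\times Q_0$. As in Westling (2022), the law of $(A,W)$ has a density $g_0$ with respect to $\nu_0$. Here $g_0$ may be unbounded and may vanish on a set of positive measure.

We regard $P_0$ as specifying a conditional law of $Y$ at *every* $(a,w)$, with mean $\mu_0(a,w)$. Under consistency and no unmeasured confounding, this is the law of the potential outcome $Y(a)$ given $W=w$. The dose-response curve is $\theta_0(a)=\int\mu_0(a,w)\,Q_0(dw)$, and we test

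$$H_0:\ \theta_0=\gamma_0\quad F_0\text{-almost everywhere, for some }\gamma_0\in\mathbb R .$$

If $g_0$ vanishes, $\theta_0$ need not be identified, but $H_0$ can still be refuted. Except in Section 3.4, we assume a known bound on the scale of the outcome, normalized to one.

**(B1)** $E_0[Y^2\mid A=a,W=w]\le1$ for all $(a,w)$.

Let $\mu_n$ and $g_n$ be arbitrary estimators with values in $[-1,1]$ and $[0,\infty)$, computed from a training sample $\mathcal T$. For a constant $K\ge1$, which appears only in the analysis, define

$$r_n=\int|\mu_n-\mu_0|\,|g_n-g_0|\,d\nu_0,\qquad e_n=\int g_0\,1\{g_0>Kg_n\}\,d\nu_0 .$$

The analyst chooses a *tolerance* $b\in[1/n,1]$ for the product error $r_n$. The default $b=n^{-1/2}$ corresponds to Westling's rate condition. We put

$$M=\frac1{nb},\qquad L_n=1+\max\Big\{0,\ \log\frac1{nb^2}\Big\}.$$

We write $Pf=\int f\,dP$, and $C$ denotes a universal constant that may change from line to line. A function *has $k$ monotone pieces* if $\mathbb R$ can be partitioned into at most $k$ intervals on each of which it is monotone.

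Controlling $r_n$ and $e_n$ requires neither extrapolating $\mu_0$ nor estimating $1/g_0$.

**Proposition 1.** *Let $\epsilon_n^2=P_0(\mu_n-\mu_0)^2$ and $\delta_n^2=\nu_0(g_n^{1/2}-g_0^{1/2})^2$. Under (B1), $r_n\le2\epsilon_n\delta_n+2\delta_n^2$, and $e_n\le4\delta_n^2$ for $K=4$.*

Thus prediction and Hellinger errors of order $o_P(n^{-1/4})$ give $r_n+e_n=o_P(n^{-1/2})$, whatever the overlap.

### 2.2 Measuring the distance to the null

Let $\rho(t)=t(t\wedge M)$ for $t\ge0$. For measurable $f:\mathbb R\to[0,\infty)$, define

$$J(f)=\inf\Big\{E_0\,\rho\big(\Delta(A,W)\big):\ 0\le\Delta\le1,\ \int\Delta(a,w)\,Q_0(dw)\ge f(a)\ \text{ for }F_0\text{-a.e. }a\Big\},$$

where $\Delta$ is jointly measurable and $\inf\emptyset=\infty$. For a curve $\vartheta$, put

$$\mathcal I(\vartheta)=\inf_{c\in\mathbb R}J(|\vartheta-c|).$$

This is the least cost of a bounded change to the outcome regression that flattens $\vartheta$. Changes are cheap where observations are rare. Small changes are hidden by sampling noise and are charged quadratically, while large ones are hidden by nuisance error and are charged linearly. Both $J$ and $\mathcal I$ depend on $P_0$ only through the law of $(A,W)$.

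**Proposition 2.** *The following hold.*

*(a) $J(tf)\le tJ(f)$ and $\mathcal I(t\vartheta)\le t\,\mathcal I(\vartheta)$ for $0<t\le1$.*

*(b) $J(f\vee f')\le J(f)+J(f')$.*

*(c) $|J(f)-J(f')|\le4\|f-f'\|_\infty$ if $f,f'\le1/2$.*

*(d) $J(f)\le\int\rho(f)\,dF_0$ if $f\le1$, and $J(f)\ge\frac12K_1\int\rho(f)\,dF_0$ if $g_0\ge K_1$.*

### 2.3 Constructing the test

We search over the effect sizes $x_l=2^ln^{-1/2}$, for the integers $l\ge0$ with $x_l\le1$, and call $l$ a *level*. Set $\lambda_l=\max(1,x_l/M)/8$, so that

$$\lambda_l\ge1/8,\qquad\lambda_lM\le1/8,\qquad\lambda_l(x_l\wedge M)=x_l/8. \tag{1}$$

Let $\chi(z)=\max\{-1,\min(z,1)\}$. Let $h(z)=z$ for $0\le z\le M$ and $h(z)=1$ for $M<z\le\infty$. We use the conventions $0/0=0$ and $\phi/0=\infty$ for $\phi>0$.

**Step 1:** Let $m=\lfloor n/4\rfloor$. Split the data into three parts of size $m$ and a remainder $\mathcal T$, and fit $\mu_n$ and $g_n$ on $\mathcal T$. Write the first part as $(Y_i,A_i,W_i)$, $i\le m$, sorted so that $A_1\le\dots\le A_m$, with ties kept in their original order. Write $W_i'$ and $W_i''$ for the covariates in the second and third parts.

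**Step 2:** Put $u_n(a,\phi)=m^{-1}\sum_ih\{\phi/g_n(a,W_i'')\}$. For each level $j$, define an exposure weight, a trimming indicator and a residual weight by

$$\phi_j(a)=\max\{\phi\in[0,x_j\wedge M]:u_n(a,\phi)\le x_j\},$$

$$\tau_j(a,w)=1\Big\{\frac{\phi_j(a)}{g_n(a,w)}>M\Big\},\qquad\omega_j(a,w)=\begin{cases}\phi_j(a)/g_n(a,w)&\text{if }\tau_j(a,w)=0,\\0&\text{otherwise.}\end{cases}$$

The maximum exists because $u_n(a,\cdot)$ is nondecreasing, left-continuous and zero at zero.

**Step 3:** For $c\in[-1,1]$, $s\in\{-1,1\}$ and levels $j\le l$, write $\tau'_{ij}=\tau_j(A_i,W_i')$ and define

$$Z^s_{ij}(c)=s\,\omega_j(A_i,W_i)[Y_i-\mu_n(A_i,W_i)]+\phi_j(A_i)\big[s(1-\tau'_{ij})\mu_n(A_i,W_i')-\tau'_{ij}-sc\big],$$

$$V_{ij}=4[\omega_j(A_i,W_i)+\phi_j(A_i)]^2,\qquad X^s_{ijl}(c)=\chi\{\lambda_lZ^s_{ij}(c)\}-2\lambda_l^2V_{ij}.$$

**Step 4:** The *cut points of level $l$* are $\lfloor qm/4^l\rfloor+1/2$ for $q=0,\dots,4^l$. A *staircase of height $l$* is specified by one such cut point, a direction (left or right), and integers $d_l,\dots,d_0\ge0$. Its steps $I_l,\dots,I_0$ are adjacent runs of indices, laid down in this order from the cut point in the chosen direction. Step $I_j$ is the shortest run, possibly empty, for which

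$$\lambda_l\sum_{i\in I_j}x_j\phi_j(A_i)\ge d_j .$$

Specifications for which the indices run out are discarded. The *score* of a staircase is

$$\frac1{\lambda_l}\Big\{\sum_{j=0}^l\sum_{i\in I_j}X^s_{ijl}(c)-\sum_{j=0}^ld_j-3(l+1)-\log\frac2\alpha\Big\}.$$

Let $T^s(c)$ be the largest total score of a collection of staircases with disjoint index sets. The empty collection has score zero.

**Step 5:** Reject $H_0$, written $\psi_n=1$, if $\min\{T^{+}(c),T^{-}(c)\}>1/(2\alpha)$ for some $c\in[-1,1]$.

The variable $Z^s_{ij}(c)$ is a doubly-robust estimate of $s\phi_j(A_i)[\theta_0(A_i)-c]$ in which trimmed units are given their least favorable outcome. Step 2 gives each exposure as much weight as an effect of size $x_j$ can support. Step 5 rejects when there is evidence that the curve lies both above and below the same value.

## 3 Properties of the proposed procedure

### 3.1 Finite-sample type I error rate

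**Theorem 1 (Validity without overlap).** *If (B1) and $H_0$ hold, then for all $n\ge4$, $b\in[1/n,1]$ and $\alpha\in(0,1)$,*

$$P_0(\psi_n=1\mid\mathcal T)\le\frac\alpha2\Big(1+\frac{r_n}b\Big).$$

*In particular, $P_0(\psi_n=1)\le\alpha+P_0(r_n>b)$.*

No condition is placed on $F_0$, $Q_0$ or $g_0$, and neither nuisance estimator needs to converge.

### 3.2 Power and doubly-robust consistency

Define

$$H_n=K\Big(\frac{kL_n}\alpha+\frac{r_n+e_n}b\Big).$$

The test does not depend on $k$ or $K$.

**Theorem 2 (Power under every exposure mechanism).** *Suppose (B1) holds.*

*(a) Let $c\in[-1,1]$, and let $f_+,f_-:\mathbb R\to[0,1/32]$ have $k$ monotone pieces and satisfy $64Kf_\pm\le\max\{0,\pm(\theta_0-c)\}$ $F_0$-almost everywhere. Then*

$$P_0(\psi_n=0\mid\mathcal T)\le\frac{CH_n}{n\min\{J(f_+),J(f_-)\}}.$$

*(b) If $\theta_0$ has $k$ monotone pieces, then*

$$P_0(\psi_n=0\mid\mathcal T)\le\frac{CH_n}{n\,\mathcal I\{\theta_0/(64K)\}}.$$

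Suppose $b=n^{-1/2}$, $k$ is bounded, and $\epsilon_n$ and $\delta_n$ are $O_P(n^{-1/4})$. Then $H_n=O_P(1)$ for $K=4$, so the power tends to one along any sequence of distributions with $n\mathcal I(\theta_0/256)\to\infty$. If $g_0$ is bounded below, Proposition 2(d) turns this condition into $n^{1/2}\inf_c\int|\theta_0-c|\,dF_0\to\infty$.

Part (a) places no shape restriction on $\theta_0$ and yields the following.

**Corollary 1 (Doubly-robust consistency).** *Fix $P_0$ satisfying (B1), with $g_0>0$ $\nu_0$-almost everywhere and $\theta_0$ continuous and non-constant on the support of $F_0$. If $b\to0$, and $r_n+e_n\to0$ in probability for some fixed $K$, then $P_0(\psi_n=1)\to1$.*

The condition on $r_n+e_n$ holds if $g_n$ is Hellinger consistent. It also holds if $\mu_n$ is consistent in $L_2(P_0)$ and $g_0/K\le g_n\le Kg_0$.

### 3.3 Optimality

We now bound the power of every valid test at a single alternative $P_0$. The competing test may depend on $P_0$ and is given perfect nuisance estimates $(\mu_0,g_0)$. It need only control its level over null distributions for which these estimates are within tolerance.

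Let $\mathcal N(P_0,b)$ consist of the distributions $P$ that satisfy $H_0$, have outcomes in $[-1,1]$ and marginals $F_0$ and $Q_0$, and obey $|g_P-g_0|\le g_0/4$ and

$$\max\Big\{\nu_0\big(|\mu_0-\mu_P|\,|g_0-g_P|\big),\ P(\mu_0-\mu_P)^2,\ \nu_0\big(g_0^{1/2}-g_P^{1/2}\big)^2\Big\}\le b.$$

By Theorem 1, our test with $(\mu_n,g_n)=(\mu_0,g_0)$ has level $\alpha$ over this class.

**Theorem 3 (Lower bound at each alternative).** *Suppose $F_0$ and $Q_0$ have no atoms, and at every $(a,w)$ the outcome lies in $[-1,1]$ and has variance at least $v>0$. Then every test based on $n$ observations that has level $\alpha$ over $\mathcal N(P_0,b)$ has power at $P_0$ at most*

$$\alpha+\big\{n\,\mathcal I(16\theta_0/v^2)\big\}^{1/2}.$$

Together, Theorems 2 and 3 give a comparison in terms of effect size.

**Corollary 2 (Optimality in effect size).** *In the setting of Theorem 3, suppose $\theta_0$ has $k$ monotone pieces and some test of level $\alpha$ over $\mathcal N(P_0,b)$ has power at least $\alpha+\varepsilon$ at $P_0$, where $\varepsilon>0$. Let $P_1$ satisfy (B1), have the same law of $(A,W)$ as $P_0$, and have curve $\gamma+\Lambda\theta_0$ for some $\gamma\in\mathbb R$ and*

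$$\Lambda\ge\frac{CkL_n}{\alpha v^2\varepsilon^3}.$$

*Then $P_1(\psi_n=1\mid\mathcal T)\ge1-\varepsilon$ whenever $r_n+e_n\le b$, with these errors computed under $P_1$ and $K=4$.*

For $b\ge n^{-1/2}$, the required multiple $\Lambda$ depends on neither the sample size nor the exposure mechanism. For smaller tolerances, the factor $kL_n$ in Theorem 2 cannot be removed, even in a randomized trial.

**Theorem 4 (Price of adaptation).** *Let $A$ be uniform on $[0,1]$ and independent of $W$, and let $Y\in\{-1,1\}$ have conditional mean $\vartheta(A)$ given $(A,W)$. Take $\mu_n=0$ and $g_n=1$, so that $r_n=e_n=0$. Fix $D\ge1$, and suppose $nb^2\to0$ and $2\le k\le(nb^2)^{-1/3}$. For any sequence of tests of level $\alpha$ at $\vartheta=0$, there are curves $\vartheta_n$ with $k$ monotone pieces at which the power is at most $\alpha+o(1)$, although for all large $n$*

$$n\,\mathcal I(\vartheta_n/D)\ge\frac{kL_n}{512D^2}.$$

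### 3.4 Asymptotically exact size and local power

The test $\psi_n$ is conservative. We now use the power enhancement idea of Fan et al. (2015) to recover Westling's conclusions when his conditions hold. Condition (B1) is not assumed in this subsection.

Let $\psi_n^W$ be Westling's level-$\alpha$ test, based on cross-fitted estimators $(\mu_{n,v},g_{n,v})$ over a bounded number of folds $v$. His conditions are as follows.

- **(A1)** $E_0Y^2<\infty$, $\mu_0$ and its estimators are uniformly bounded, and $g_0$ and its estimators take values in $[K_1,K_2]\subset(0,\infty)$.
- **(A2)** The estimators converge in $L_2(P_0)$, in probability, to fixed limits.
- **(A3)** At almost every $(a,w)$, at least one of the two limits is correct.
- **(A4)** Both limits are correct, and $\max_vP_0(|\mu_{n,v}-\mu_0|\,|g_{n,v}-g_0|)=o_P(n^{-1/2})$.

We state (A4) with the absolute values inside the integral, which is how his proof uses it. Let (Q) denote his condition that the limiting null distribution function of the statistic is continuous and strictly increasing near its $1-\alpha$ quantile. His Theorem 4 states that $H_0$, (A1), (A2), (A4) and (Q) imply $P_0(\psi_n^W=1)\to\alpha$.

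Fix any $0<K_1<K_2<\infty$ and any sequence $\alpha_n\in(0,1)$ tending to zero, however slowly. Let $B_n$ be the maximum of $1/\alpha_n$ and the absolute outcomes in the third part of the data. Let $\tilde\psi_n$ be our test with level $\alpha_n$ and $b=n^{-1/2}$, applied to the outcomes $\chi(Y_i/B_n)$ with regression estimate $\chi(\mu_n/B_n)$. Let $\mathcal E_n$ be the event that every $g_{n,v}$ takes values in $[K_1,K_2]$, and set

$$\psi_n^*=\max\{\tilde\psi_n,\ 1_{\mathcal E_n}\psi_n^W\}.$$

The following condition does not bound $g_0$ or its estimators. It holds if (A1), (A2) and (A4) hold for all the fitted pairs.

**(B2)** $E_0Y^2<\infty$, and $\mu_0$ and its estimators are bounded by an unknown constant. Each fitted pair $(\hat\mu,\hat g)$ satisfies $P_0(\hat\mu-\mu_0)^2=o_P(1)$, $\nu_0|\hat g-g_0|=o_P(1)$ and $\nu_0(|\hat\mu-\mu_0|\,|\hat g-g_0|)=o_P(n^{-1/2})$.

**Theorem 5 (Asymptotic validity with no loss under overlap).** *Fix $P_0$ satisfying $H_0$ and (B2). If $g_0\in[K_1,K_2]$ $\nu_0$-almost everywhere, assume (Q) as well. Then*

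$$\limsup_{n\to\infty}P_0(\psi_n^*=1)\le\alpha.$$

*If (A1) also holds with these constants, then $\psi_n^*=\psi_n^W$ with probability tending to one, under $P_0$ and under every contiguous sequence. In that case $\psi_n^*$ has limiting size exactly $\alpha$ and the same local asymptotic power as $\psi_n^W$.*

Since $\psi_n^*\ge\psi_n^W$ on $\mathcal E_n$, the test also inherits Westling's consistency under (A1)–(A3). For bounded outcomes and large $n$, it satisfies Theorem 2 with $\alpha_n$ and $\alpha_n\theta_0$ in place of $\alpha$ and $\theta_0$.

## 4 Gaussian exposure and covariates

Suppose $(A,W)$ is nondegenerate Gaussian, with $R^2=\mathrm{Var}\{E(A\mid W)\}/\mathrm{Var}(A)\in(0,1)$. Condition (A1) fails for every such law.

**Proposition 3.** *Let $\vartheta$ be bounded, measurable and not almost everywhere constant. If $b=n^{-\beta}$ with $0<\beta\le1$, then for every $\kappa>0$,*

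$$n\,\mathcal I(n^{-\kappa}\vartheta)=n^{\min\{1-2\kappa,\ \beta-\kappa/(1-R^2)\}+o(1)}.$$

Consider curves $\gamma+n^{-\kappa}\vartheta$, where $\vartheta$ has finitely many monotone pieces and the outcomes are as in Theorem 3 with fixed $v$. The critical exponent is

$$\kappa^*=\min\{1/2,\ \beta(1-R^2)\}.$$

For $\kappa<\kappa^*$, the power of our test tends to one provided $r_n+e_n=O_P(b)$. For $\kappa>\kappa^*$, no test that is valid at tolerance $b$ has limiting power above $\alpha$.

At the usual tolerance, the optimal rate is therefore $n^{-(1-R^2)/2+o(1)}$. At that tolerance, validity and consistency survive the removal of overlap, but no test can retain root-$n$ power.

## 5 Discussion

Overlap is not needed for a valid test of the causal null. It affects only the attainable power, and it does so through the quantity $\mathcal I$.

Our results have several limits. The optimality statements concern piecewise monotone curves and hold up to constant factors in effect size. Theorem 3 assumes non-atomic marginals and bounded outcomes. It concerns tests whose validity rests only on nuisance accuracy, so additional smoothness assumptions could permit more power. Exact size in Theorem 5 requires $K_1$ and $K_2$ to be fixed in advance. Finally, we have not optimized constants or studied numerical performance, and a less conservative calibration would be desirable in practice.

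## Supplementary Material: Proof of Theorems

**Proof of Proposition 1.** Let $d=|g_n^{1/2}-g_0^{1/2}|$. Then $|g_n-g_0|\le2dg_0^{1/2}+d^2$. The first claim follows from the Cauchy–Schwarz inequality and $|\mu_n-\mu_0|\le2$. Where $g_0>4g_n$ we have $g_0\le4d^2$, which gives the second. ∎

**Proof of Proposition 2.** Let $\Delta$ and $\Delta'$ be feasible for $f$ and $f'$. For (a), use $t\Delta$ and the inequality $\rho(tx)\le t\rho(x)$. For (b), use $\Delta\vee\Delta'$.

For (c), let $\varepsilon=\|f-f'\|_\infty\le1/2$. The function $\Delta+2\varepsilon(1-\Delta)$ takes values in $[0,1]$ and has $Q_0$-mean at least $f+2\varepsilon(1-f)\ge f'$. Since $\rho$ is 2-Lipschitz, $J(f')\le J(f)+4\varepsilon$, and the claim follows by symmetry.

For (d), the upper bound uses $\Delta(a,w)=f(a)$. The lower bound is Jensen's inequality for $t\mapsto\int_0^t(u\wedge M)\,du$, which is convex, nondecreasing, and lies between $\rho/2$ and $\rho$. ∎

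We now introduce notation for the main proofs. Define

$$r_n(a)=\int|\mu_n-\mu_0|\,|g_n-g_0|(a,w)\,Q_0(dw),\qquad e_n(a)=\int\big(g_01\{g_0>Kg_n\}\big)(a,w)\,Q_0(dw),$$

which integrate against $F_0$ to $r_n$ and $e_n$. We may assume $r_n<\infty$.

Let $\mathcal G$ be generated by $\mathcal T$, the third part of the data, and the exposures in the first part. Write $E_{\mathcal G}$ for conditional expectation given $\mathcal G$. The weight functions and staircases are $\mathcal G$-measurable. Given $\mathcal G$, the triples $(Y_i,W_i,W_i')$ are independent over $i$. Moreover, $W_i$ has $Q_0$-density $g_0(A_i,\cdot)$, and $W_i'\sim Q_0$ is independent of $(Y_i,W_i)$.

**Lemma 1.** *Assume (B1). Fix $i$, $s$, $c$ and $j\le l$, and drop them from the notation. Write $a=A_i$, $\phi=\phi_j(a)$, $\lambda=\lambda_l$ and $t=\int\tau_j(a,w)\,Q_0(dw)$. Then*

*(a) $-2\phi t-Mr_n(a)\le E_{\mathcal G}Z-s\phi[\theta_0(a)-c]\le Mr_n(a)$;*

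*(b) $E_{\mathcal G}e^X\le\exp(\lambda E_{\mathcal G}Z)$;*

*(c) $E_{\mathcal G}(X/\lambda)\ge E_{\mathcal G}Z-3\lambda E_{\mathcal G}V$ and $E_{\mathcal G}(X/\lambda)^2\le4E_{\mathcal G}V$.*

**Proof.** We have $\omega g_n=\phi(1-\tau)$. Integrating over $w$ with $a$ fixed gives

$$E_{\mathcal G}Z=s\phi[\theta_0(a)-c]-\phi\int\tau(1+s\mu_0)\,dQ_0+s\int\omega(g_0-g_n)(\mu_0-\mu_n)\,dQ_0 .$$

Part (a) follows from $|\mu_0|\le1$ and $0\le\omega\le M$.

Now condition also on $(W_i,W_i')$, and let $\bar Z$ be the resulting conditional mean. The first term of $Z$ has conditional $L_2$ norm at most $2\omega$, and the second is at most $2\phi$ in absolute value. Hence the conditional second moment of $Z$ is at most $V$. Since $V\le16M^2$, (1) gives $\lambda^2V\le1/4$ and $|\lambda\bar Z|\le1/2$.

For all real $z$ we have $e^{\chi(z)}\le1+z+z^2$. The conditional mean of $e^X$ is therefore at most

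$$(1+\lambda\bar Z+\lambda^2V)e^{-2\lambda^2V}\le(1+\lambda\bar Z)(1+2\lambda^2V)e^{-2\lambda^2V}\le1+\lambda\bar Z .$$

Averaging over $(W_i,W_i')$ proves (b). Part (c) follows from $\chi(z)\ge z-z^2$ and from $(X/\lambda)^2\le2Z^2+8\lambda^2V^2\le2Z^2+2V$. ∎

**Proof of Theorem 1.** Under $H_0$, $\theta_0(A_i)=\gamma_0\in[-1,1]$ almost surely. Lemma 1 gives

$$E_{\mathcal G}\exp\{X^s_{ijl}(\gamma_0)-\lambda_lMr_n(A_i)\}\le1.$$

Fix a sign and a staircase with index set $I$. By independence and Markov's inequality, its score at $c=\gamma_0$ exceeds $M\sum_{i\in I}r_n(A_i)$ with conditional probability at most $(\alpha/2)\exp\{-\sum_jd_j-3(l+1)\}$.

At height $l$ there are at most $2(4^l+1)\le4^{l+1}$ choices of cut point and direction. Summing over both signs and all staircases gives at most

$$\alpha\sum_{l\ge0}\Big(\frac{4e^{-3}}{1-e^{-1}}\Big)^{l+1}\le\alpha\sum_{l\ge0}3^{-(l+1)}=\frac\alpha2 .$$

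Outside the union of these events, disjointness of the index sets gives $T^\pm(\gamma_0)\le M\sum_{i=1}^mr_n(A_i)$. Given $\mathcal T$, this sum has mean $mMr_n\le r_n/(4b)$. It therefore exceeds $1/(2\alpha)$ with probability at most $\alpha r_n/(2b)$.

Finally, $T^+$ is nonincreasing in $c$ and $T^-$ is nondecreasing. Rejection thus implies $\max\{T^+(\gamma_0),T^-(\gamma_0)\}>1/(2\alpha)$, which completes the proof. ∎

Before proving Theorem 2, we establish three lemmas. Throughout we condition on $\mathcal T$. Define the population quantities

$$u_0(a,\phi)=\int h\{\phi/g_n(a,w)\}\,Q_0(dw),\qquad\phi_j^-(a)=\max\{\phi\in[0,x_j\wedge M]:u_0(a,\phi)\le x_j/2\}.$$

Call $a$ *good* if $\phi_j(a)\ge\phi_j^-(a)$ and $u_0\{a,\phi_j(a)\}\le2x_j$ for every level $j$.

**Lemma 2.** *All of $A_1,\dots,A_m$ are good with probability at least $1-C/n$.*

**Proof.** Fix $a$ and $j$. If $\phi_j<\phi_j^-$, then $u_n(a,\phi_j^-)>x_j$. This is an average of $m$ independent $[0,1]$-valued variables with mean at most $x_j/2$. By Chernoff's bound, the event has probability at most $e^{-mx_j/6}$.

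Define $\phi_j^+$ like $\phi_j^-$, with $2x_j$ in place of $x_j/2$. If $u_0(a,\phi_j)>2x_j$, then $\phi_j>\phi_j^+$. The right limit of $u_0(a,\cdot)$ at $\phi_j^+$ is then at least $2x_j$, while that of $u_n(a,\cdot)$ is at most $x_j$. The second limit is an average of $m$ independent $[0,1]$-valued variables whose mean is the first. This event therefore has probability at most $e^{-mx_j/4}$.

Since $m\ge n/7$, a fixed $a$ fails to be good with probability at most $2\sum_{j\ge0}\exp(-2^jn^{1/2}/42)\le C/n^2$. The exposures are independent of the $W_i''$, so a union bound finishes the proof. ∎

Let $f:\mathbb R\to[0,1/32]$ have $k$ monotone pieces. On the set $\mathcal D=\{a:2f(a)>n^{-1/2}\}$, let $l(a)$ be the smallest level with $x_{l(a)}\ge2f(a)$. Then

$$2f(a)\le x_{l(a)}\le4f(a). \tag{2}$$

Put $q(a)=x_{l(a)}\phi^-_{l(a)}(a)$ on $\mathcal D$, and $q(a)=0$ elsewhere.

**Lemma 3.** *$J(f)\le K\int q\,dF_0+Me_n+1/n$.*

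**Proof.** We construct a feasible $\Delta$ and bound its cost $\int\rho(\Delta)g_0\,dQ_0$ at each $a$. For $a\notin\mathcal D$, take $\Delta(a,\cdot)=f(a)$, which costs at most $1/n$.

For $a\in\mathcal D$, write $x=x_{l(a)}$ and $\phi=\phi^-_{l(a)}(a)$. If $\phi=x\wedge M$, take $\Delta(a,\cdot)=x$, which costs $\rho(x)=q(a)$.

Otherwise $u_0(a,\phi)\le x/2\le u_0(a,\phi+)$. Let $\Delta(a,\cdot)$ be a convex combination of $h\{\phi/g_n(a,\cdot)\}$ and its right limit in $\phi$, chosen to have $Q_0$-mean $x/2\ge f(a)$. The coefficient solves a linear equation and can be taken measurable in $a$.

We claim that $\rho(\Delta)g_n\le\phi\Delta$. This is trivial where $g_n=0$. Where $g_n>0$ and $\phi/g_n<M$, we have $\Delta=\phi/g_n$ and equality holds. Where $\phi/g_n\ge M$, we have $\rho(\Delta)g_n\le\Delta Mg_n\le\phi\Delta$.

Since also $\rho(\Delta)\le M$, splitting according to whether $g_0\le Kg_n$ bounds the cost by $Kq(a)/2+Me_n(a)$. Integrating over $a$ gives the result. ∎

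**Lemma 4.** *There is a $\mathcal G$-measurable collection of disjoint staircases with the following properties. For a covered index $i$, let $j_i$ be the level of the step containing it.*

*(a) Each covered $i$ has $A_i\in\mathcal D$ and $j_i\le l(A_i)$. If its staircase has height $l$, then $\lambda_l=\lambda_{j_i}$.*

*(b) The sum of $(l+1)/\lambda_l$ over the staircases is at most $CkL_n$.*

*(c) The covered mass $B=\sum_{i\text{ covered}}x_{j_i}\phi_{j_i}(A_i)$ satisfies*

$$B\ge\sum_{i:A_i\in\mathcal D}x_{l(A_i)}\phi_{l(A_i)}(A_i)-CkL_n .$$

**Proof.** Within each monotone piece of $f$, the indices with $A_i\in\mathcal D$ form a run along which $l(A_i)$ is monotone. Split this run into one *low* run, on which $x_{l(A_i)}\le M$, and one *high* run for each level $l$ with $x_l>M$. Discard empty runs.

The largest level $l$ in a low run satisfies $2^l\le n^{1/2}M$. Since $nM^2=1/(nb^2)$, this gives $l+1\le L_n$. If there are high runs, the first level $l_0$ with $x_{l_0}>M$ is at most $L_n$, and

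$$\sum_{l\ge l_0}\frac{l+1}{\lambda_l}\le8\sum_{j\ge0}(l_0+j+1)2^{-j}\le CL_n.$$

Thus the sum of $(l+1)/\lambda_l$ over all runs, with $l$ the largest level in the run, is at most $CkL_n$. We use at most one staircase of height $l$ for each run, so (b) follows.

Orient a run so that its levels are nonincreasing. Start at the first cut point of level $l$ that lies at or beyond the leading edge of the run. This skips at most $m/4^l$ indices. By (1), each skipped index of the run contributes at most $x_l^2/(8\lambda_l)$ to the sum in (c), so the total loss is at most $1/\lambda_l$. If no index of the run remains, we use no staircase.

For a low run, proceed through $j=l,\dots,0$. Let $R_j$ be the set of remaining indices of the run with $l(A_i)\ge j$. It is a run starting at the current position. Set

$$d_j=\Big\lfloor\lambda_l\sum_{i\in R_j}x_j\phi_j(A_i)\Big\rfloor .$$

Then $I_j$ exists and $I_j\subseteq R_j$. Earlier steps used only indices of level greater than $j$, so $R_j$ contains every unskipped index of level $j$. The mass of $I_j$ is at least $d_j/\lambda_l$. It therefore falls short of the contribution of these indices by at most $1/\lambda_l$.

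For a high run, choose $d_l$ in the same way and set $d_j=0$ for $j<l$.

Property (a) holds in both cases, because $\lambda_j=1/8$ at all low levels. The loss in each run is at most $(l+2)/\lambda_l$, which gives (c). ∎

**Proof of Theorem 2.** (a) Fix a sign $s$, and put $f=f_s$ and $N=nJ(f)\le n$. It suffices to show that $T^s(c)\le1/(2\alpha)$ has probability at most $CH_n/N$. We may assume $N\ge C_1H_n$ for a large universal constant $C_1$, since otherwise the bound is trivial.

Let $U=M\sum_{i=1}^m[r_n(A_i)+e_n(A_i)]$, and consider the $\mathcal G$-measurable event

$$\text{all }A_i\text{ are good},\qquad K\sum_{i=1}^mq(A_i)\ge N/28,\qquad U\le N/100. \tag{3}$$

Lemma 2 bounds the probability that the first condition fails by $C/N$. Lemma 3 gives $Kn\int q\,dF_0\ge N-e_n/b-1\ge N/2$, so $Km\int q\,dF_0\ge N/14$. Since $0\le q\le1$, Chebyshev's inequality bounds the probability that the second fails by $56K/N$. Markov's inequality bounds the probability that the third fails by $25(r_n+e_n)/(bN)$. Hence (3) fails with probability at most $CH_n/N$.

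Suppose (3) holds, and take the staircases of Lemma 4. For $C_1$ large enough,

$$KB\ge N/28-CKkL_n\ge N/30\ge3U. \tag{4}$$

Fix a covered index $i$, and write $a=A_i$, $x=x_{j_i}$, $\phi=\phi_{j_i}(a)$ and $\lambda=\lambda_{j_i}$. In the notation of Lemma 1, goodness gives $t+\int\omega\,dQ_0=u_0(a,\phi)\le2x$. Hence $t\le2x$ and $\int\omega\,dQ_0\le2(x\wedge M)$. Using $\omega^2g_n=\phi\omega$ and $\phi\le x\wedge M$, we obtain

$$E_{\mathcal G}V\le8\int\omega^2g_0\,dQ_0+8\phi^2\le24K(x\wedge M)\phi+8M^2e_n(a).$$

By (1), it follows that $\lambda E_{\mathcal G}V\le3Kx\phi+Me_n(a)$.

By (2), $s[\theta_0(a)-c]\ge64Kf(a)\ge16Kx$ almost surely. Lemma 1 and $\lambda\ge1/8$ now give

$$E_{\mathcal G}(X/\lambda)\ge(16K-4-9K)x\phi-Mr_n(a)-3Me_n(a)\ge3Kx\phi-3M[r_n(a)+e_n(a)],$$

$$E_{\mathcal G}(X/\lambda)^2\le96Kx\phi+32Me_n(a).$$

Let $\Sigma$ be the sum of $X/\lambda$ over the covered indices. By (4), $\Sigma-B$ has conditional mean at least $3KB-3U-B\ge KB$. Its conditional variance is at most $96KB+32U\le107KB$. By Chebyshev's inequality, $\Sigma-B\ge KB/2\ge N/60$ except with conditional probability at most $C/N$.

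By the definition of a step, the charges $d_j/\lambda_l$ sum to at most $B$. By Lemma 4(b), the remaining charges sum to at most $CkL_n/\alpha$. Outside the exceptional events, we conclude that

$$T^s(c)\ge\Sigma-B-CkL_n/\alpha\ge N/60-CkL_n/\alpha>1/(2\alpha)$$

when $C_1$ is large enough. This proves (a).

(b) Let $f_{\pm,c}=\max\{0,\pm(\theta_0-c)\}/(64K)$ for $c\in[-1,1]$. These functions satisfy the conditions of (a). By Proposition 2(c), the difference $J(f_{+,c})-J(f_{-,c})$ is continuous in $c$. It is nonnegative at $c=-1$ and nonpositive at $c=1$, so it vanishes at some $c$. At that point, Proposition 2(b) shows that both terms are at least $\mathcal I\{\theta_0/(64K)\}/2$. Now apply (a). ∎

**Proof of Corollary 1.** By continuity, there are $c\in[-1,1]$, $\delta\in(0,1)$ and intervals $I_\pm$ of positive $F_0$-measure on which $\pm(\theta_0-c)\ge\delta$ almost everywhere. Let $f_\pm=\delta1_{I_\pm}/(64K)$ and $\kappa=\min_\pm\int f_\pm\,dF_0$. Choose $\varepsilon>0$ with $\nu_0(g_0<\varepsilon)\le\kappa/2$.

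Any $\Delta$ feasible for $f_+$ or $f_-$ has $\int_{\{g_0\ge\varepsilon\}}\Delta\,d\nu_0\ge\kappa/2$, so $P_0\Delta^2\ge\varepsilon\kappa^2/4$. Since $\rho(t)\ge Mt^2$ on $[0,1]$, we get $nJ(f_\pm)\ge\varepsilon\kappa^2/(4b)$.

Theorem 2(a), with $k=3$, bounds the conditional type II error by a fixed multiple of $bL_n+r_n+e_n$. This tends to zero in probability because $L_n\le1+\log(1/b)$. Bounded convergence finishes the proof. ∎

For Theorem 3, we must perturb the nuisance functions while keeping both marginals unchanged and the curve exactly flat. The next lemma adapts the extreme-point argument of Lindenstrauss (1966). Gutmann et al. (1991) give related results on marginals.

**Lemma 5.** *Let $F$ and $Q$ be non-atomic Borel probability measures on Euclidean spaces, and let $f_1,f_2\in L_1(F\times Q)$. There is a measurable $\zeta$ with values in $\{-1,1\}$ such that*

$$\int f_1\zeta\,dQ=\int f_2\zeta\,dQ=0\quad F\text{-a.e.},\qquad\int f_1\zeta\,dF=0\quad Q\text{-a.e.}$$

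**Proof.** By the isomorphism theorem for standard probability spaces, we may take both measures to be Lebesgue measure on $[0,1]$. The functions with $|\zeta|\le1$ that satisfy the constraints form a convex, weak-$*$ compact subset of $L_\infty$ containing zero. By the Krein–Milman theorem, this set has an extreme point $\zeta$.

Suppose $S=\{|\zeta|\le1-\delta\}$ has positive measure for some $\delta>0$. By the Lebesgue density theorem, $S$ occupies more than $15/16$ of some axis-parallel square, of side $4t$ say. Divide the square into 16 subsquares of side $t$. Let $S_0$ consist of the points $z$ in the lower left subsquare for which $z_{ij}=z+(it,jt)\in S$ for all $0\le i,j\le3$. The part of the square outside $S$ has measure less than $t^2$, so $S_0$ has positive measure.

For $z\in S_0$, consider the 12 linear equations in 16 unknowns

$$\sum_jf_1(z_{ij})\xi_{ij}=\sum_jf_2(z_{ij})\xi_{ij}=0\ \text{ for each }i,\qquad\sum_if_1(z_{ij})\xi_{ij}=0\ \text{ for each }j.$$

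Choose a unit solution measurably in $z$, for instance by normalizing the first nonzero column of the orthogonal projector onto the solution space. Define $\xi(z_{ij})=\xi_{ij}$, and let $\xi=0$ elsewhere. Both $\zeta+\delta\xi$ and $\zeta-\delta\xi$ are bounded by one and satisfy the constraints, which contradicts extremality. Hence $|\zeta|=1$ almost everywhere. ∎

**Proof of Theorem 3.** We may assume $n\mathcal I(16\theta_0/v^2)<1$, and we fix $\varepsilon$ strictly between this number and one. Note that $v\le1$.

Take a function that is feasible in the definition of $\mathcal I(16\theta_0/v^2)$ and costs less than $\varepsilon/n$. Multiplying it by a suitable function of $a$ with values in $[-v^2/16,v^2/16]$ gives a signed function $\Delta$ and a constant $c$ such that

$$\int\Delta(a,w)\,Q_0(dw)=\theta_0(a)-c\ \text{ a.e.},\qquad|\Delta|\le\frac{v^2}{16},\qquad nP_0\,\rho(|\Delta|)\le\frac{\varepsilon v^2}{16}.$$

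Let $\Delta_1=\Delta1\{|\Delta|\le M\}$ and $\Delta_2=\Delta-\Delta_1$. Then

$$P_0\Delta_1^2\le\frac{\varepsilon v^2}{16n}\le\frac b{16},\qquad P_0|\Delta_2|\le\frac b{16}. \tag{5}$$

Put $\eta=|\Delta_2|^{1/2}\le v/4$ and $\eta'=\mathrm{sign}(\Delta_2)\eta$.

Partition the covariate space into $N$ cells of equal $Q_0$-probability. For each cell, apply Lemma 5 to $F_0$ and the normalized restriction of $Q_0$, with $f_1=g_0\eta$ and $f_2=\eta'$. Multiply the $N$ resulting functions by independent uniform signs, and call the combined function $\zeta$.

Let $\sigma_0^2(a,w)$ be the conditional variance of $Y$, and put $S=(y-\mu_0)/\sigma_0^2$. Define $P_\zeta$ by giving $(A,W)$ the $\nu_0$-density $g_0(1+\eta\zeta)$, and by multiplying the conditional law of $Y$ by $1+(\eta'\zeta-\Delta)S$. This factor is nonnegative because $|\eta'\zeta-\Delta|\le v/2$ and $|S|\le2/v$. It integrates to one, and it changes the conditional mean to $\mu_0-\Delta+\eta'\zeta$.

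By the choice of $\zeta$, the distribution $P_\zeta$ has marginals $F_0$ and $Q_0$, and its curve equals $c$ almost everywhere. The three errors in the definition of $\mathcal N(P_0,b)$ are at most

$$2P_0|\Delta_2|,\qquad\tfrac54P_0(\Delta_1^2+4|\Delta_2|),\qquad P_0|\Delta_2|,$$

respectively. By (5), $P_\zeta\in\mathcal N(P_0,b)$ for every choice of signs.

At any point, averaging $dP_\zeta/dP_0$ over the sign of its cell gives

$$1+(\eta\eta'-\Delta)S=1-\Delta_1S.$$

Let $\bar P$ be the distribution with this density relative to $P_0$. The density of the mixture $E_\zeta P_\zeta^n$ equals that of $\bar P^n$ whenever the $n$ covariates fall in distinct cells. Under both laws, the covariates are independent with law $Q_0$. The total variation distance between the two laws is therefore at most $n^2/N$.

By (5), the chi-squared divergence of $\bar P$ from $P_0$ is $P_0(\Delta_1^2/\sigma_0^2)\le\varepsilon/(16n)$. The total variation distance between $\bar P^n$ and $P_0^n$ is thus at most $(e^{\varepsilon/16}-1)^{1/2}\le\varepsilon^{1/2}$.

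A test of level $\alpha$ over $\mathcal N(P_0,b)$ consequently has power at most $\alpha+\varepsilon^{1/2}+n^2/N$. Let $N\to\infty$, and then let $\varepsilon$ decrease to $n\mathcal I(16\theta_0/v^2)$. ∎

**Proof of Corollary 2.** Theorem 3 gives $n\mathcal I(16\theta_0/v^2)\ge\varepsilon^2$. For $C$ large enough we have $\Lambda v^2\ge4096$, so Proposition 2(a) gives $n\mathcal I(\Lambda\theta_0/256)\ge\Lambda v^2\varepsilon^2/4096$. Adding a constant to a curve does not change $\mathcal I$. Since $H_n\le8kL_n/\alpha$, the claim follows from Theorem 2(b). ∎

**Proof of Theorem 4.** We use the standard second-moment argument for sparse signals (see Baraud, 2002). Let $\Gamma=nM^2=1/(nb^2)\to\infty$, $k'=k-1$ and $N=\lceil8\Gamma/(k'\log\Gamma)\rceil$. Divide $[0,1]$ into $k'$ equal intervals, and divide each interval into $N$ equal cells. Let $\vartheta$ equal $M$ on one cell in each interval, chosen independently and uniformly, and zero elsewhere. Every such curve has $k$ monotone pieces. For large $n$, we have $N\ge2$, and $\iota=\Gamma/(k'N)$ lies between $(\log\Gamma)/16$ and $(\log\Gamma)/8$.

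For any $c$, the inequality $|\vartheta/D-c|\ge M/(2D)$ holds on a set of measure at least $1/N$. By Proposition 2(d), for large $n$,

$$n\mathcal I(\vartheta/D)\ge\frac\Gamma{8D^2N}=\frac{k'\iota}{8D^2}\ge\frac{kL_n}{512D^2}.$$

For two such curves, the null expectation of the product of their likelihood ratios is $(1+\int\vartheta\vartheta'\,dF_0)^n\le e^{\iota G}$, where $G$ is the number of shared cells. For independent draws, $G$ is binomial with parameters $k'$ and $1/N$. The averaged likelihood ratio therefore has second moment at most

$$\exp(k'e^\iota/N)\le\exp\big(\Gamma^{2/3+1/8-1}\log\Gamma\big)\to1.$$

Hence the average power is at most $\alpha+o(1)$, and some curve has power no greater than the average. ∎

**Proof of Theorem 5.** We first show that $P_0(\tilde\psi_n=1)\to0$. The scale $B_n$ is $\mathcal G$-measurable, and it bounds $|\mu_0|$ and $|\mu_n|$ for large $n$. The transformed outcome is bounded by one. Its conditional mean differs from $\mu_0/B_n$ by at most the conditional mean of $(|Y|-B_n)_+$.

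Consequently, Lemma 1(b) is unchanged. Lemma 1(a) holds with $\theta_0/B_n$ in place of $\theta_0$, and with $r_n(a)+E_0[(|Y|-B_n)_+\mid A=a]$ in place of $r_n(a)$, treating $B_n$ as fixed. The proof of Theorem 1 then bounds the rejection probability, given $\mathcal T$ and the third part of the data, by

$$\tfrac12\alpha_n\big[1+n^{1/2}\{r_n+P_0(|Y|-B_n)_+\}\big].$$

By exchangeability, the random quantity $P_0(|Y|>B_n)$ has expectation at most $1/(m+1)$. The Cauchy–Schwarz inequality and $E_0Y^2<\infty$ then give $P_0(|Y|-B_n)_+=O_P(n^{-1/2})$. The displayed bound tends to zero in probability, so $P_0(\tilde\psi_n=1)\to0$.

Suppose $g_0\notin[K_1,K_2]$ on a set of positive $\nu_0$-measure. On $\mathcal E_n$, the error $\nu_0|g_{n,1}-g_0|$ is at least the positive constant $\int\mathrm{dist}(g_0,[K_1,K_2])\,d\nu_0$. By (B2), $P_0(\mathcal E_n)\to0$, and hence $P_0(\psi_n^*=1)\to0$.

Suppose instead that $g_0\in[K_1,K_2]$ almost everywhere. Changing versions on null sets, we may assume that this bound and $\theta_0=\gamma_0$ hold everywhere. Truncating each $g_{n,v}$ to $[K_1,K_2]$ does not increase its error at any point. By (B2), the truncated estimators satisfy (A1), (A2) and (A4). Westling's Theorem 4 shows that his test based on them has limiting size $\alpha$. That test equals $\psi_n^W$ on $\mathcal E_n$, so $\limsup_nP_0(\psi_n^*=1)\le\alpha$.

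Under (A1), $P_0(\mathcal E_n)\to1$, so $P_0(\psi_n^*\ne\psi_n^W)\to0$. The same holds along any contiguous sequence. ∎

**Proof of Proposition 3.** Write $t=n^{-\kappa}$ and $\pi=1/(1-R^2)$. Since $nM=n^\beta$, it suffices to show that $\mathcal I(t\vartheta)=\min(t^2,Mt^\pi)\,t^{o(1)}$.

Standardize $A$, and let $S=S(W)$ be the standardized version of $E(A\mid W)$. Then $S$ is standard normal under $Q_0$ and is $N(Ra,1/\pi)$ given $A=a$. The function $g_0$ is the ratio of these two densities. Uniformly over bounded $a$,

$$\log g_0=-(\pi-1)S^2/2+O(1+|S|). \tag{6}$$

For the upper bound, let $x=t\|\vartheta\|_\infty$. The choice $\Delta=x$ costs $O(t^2)$. Alternatively, let $z$ be the upper $x$-quantile of the standard normal law, and take $\Delta=1\{\mathrm{sign}(a)S\le-z\}$. This has $Q_0$-mean $x$ for $a\ne0$. Given $A=a$, the event has probability at most $e^{-\pi z^2/2}=t^{\pi+o(1)}$, so the cost is at most $Mt^{\pi+o(1)}$.

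For the lower bound, choose $\delta>0$ and two bounded sets of positive $F_0$-measure such that the values of $\vartheta$ on one exceed those on the other by at least $2\delta$. For any $c$, we have $|t\vartheta-c|\ge x:=\delta t$ throughout one of these sets. Choose $z$ with $Q_0(|S|>z)=x/2$, so that $z^2\sim2\log(1/x)$. By (6), uniformly over $a$ in the two sets,

$$\inf_{|S|\le z}g_0\ge x^{\pi-1+o(1)},\qquad\int_{|S|\le z}g_0^{-1}\,dQ_0\le x^{-(\pi-2)_++o(1)}.$$

For almost every $a$ in the relevant set, a feasible $\Delta$ has $\int_{|S|\le z}\Delta\,dQ_0\ge x/2$. If at least $x/4$ of this integral comes from $\{\Delta>M\}$, the cost at $a$ is at least $Mx^{\pi+o(1)}$. Otherwise, the Cauchy–Schwarz inequality on $\{\Delta\le M,\ |S|\le z\}$ gives a cost of at least $x^{\max(2,\pi)+o(1)}$. Since $M\le1$, both bounds are at least $\min(x^2,Mx^\pi)\,x^{o(1)}$. Integrating over $a$ completes the proof. ∎
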